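# Agnostic Boosting for Every Finite Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic weak learner comes within an additive slack $\beta$ of the best predictor in a reference class. In binary classification, every slack below $1/2$ can be boosted to zero. For cost-sensitive and multi-objective losses, the limits of boosting have been characterized in the realizable setting. We characterize them in the agnostic setting, for every loss with finitely many predictions and outcomes. Each loss has finitely many critical values, and a slack can be lowered to the nearest one beneath it but no further. With $n$ examples, the distance to this value is of order either $n^{-1/2}$ or $n^{-1}$, up to logarithmic factors. An explicit condition on the loss decides which.

## 1 Introduction

Boosting asks when a learner with a poor guarantee can be turned into one with a good guarantee. For agnostic binary classification, da Cunha, Høgsgaard, Paudice and Sun [11] showed that any non-trivial learner can be boosted to vanishing excess error, even if its own guarantee has a constant additive slack. They boost on every re-labeling of the sample and then use margins to filter the resulting votes.

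Many tasks have other losses. Mistakes may have unequal costs, the learner may abstain, or the prediction may be a ranking. Bressan et al. [6] asked which cost-sensitive and multi-objective learners can be boosted, and answered the question for realizable data. We answer it for arbitrary data.

Let $\mathcal X$ be a countable domain, $A$ a set of $k\ge2$ predictions, $Y$ a finite set of outcomes, and $\ell:A\times Y\to[0,1]$ any loss. As in [6], hypotheses may predict at random, so they map $\mathcal X$ to the set $\Delta(A)$ of distributions over $A$. We extend $\ell$ linearly to distributions and write $\ell_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y)$. The following is the notion of Ben-David, Long and Mansour [2], stated for a general loss and in expectation.

**Definition 1.1 (Agnostic weak learner).** A map $\mathcal W$ from samples to hypotheses is a *$(\beta,m_0)$ weak learner* for $\mathcal F\subseteq A^{\mathcal X}$ if, for every distribution $\mathcal D$ over $\mathcal X\times Y$,
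$$\mathbb E_{S\sim\mathcal D^{m_0}}\,\ell_{\mathcal D}(\mathcal W(S))\le\inf_{f\in\mathcal F}\ell_{\mathcal D}(f)+\beta .$$
We call $\beta$ its *slack*. A randomized learner is identified with its mean output.

The answer is expressed through a family of games. A *list* is a nonempty set $J\subseteq A$, and its *envelope* is $\ell_J(y)=\min_{a\in J}\ell(a,y)$. For $q\in\Delta(Y)$, let $\ell_J(q)=\mathbb E_{y\sim q}\ell_J(y)$ and $B(q)=\min_{a\in A}\ell(a,q)$. The *regret* of $J$ is
$$R(J)=\min_{p\in\Delta(A)}\max_{y\in Y}\big(\ell(p,y)-\ell_J(y)\big)=\max_{q\in\Delta(Y)}\big(B(q)-\ell_J(q)\big),\tag{1}$$
where the second equality is the minimax theorem. Slack $R(A)$ is attainable without data, so we take $0\le\beta<R(A)$.

**Definition 1.2 (Critical values and rivals).** The *critical values* of $\ell$ are the numbers $R(J)$. Let $\beta^-\le\beta<\beta^+$ be the consecutive critical values around $\beta$, and call $\gamma=\beta^+-\beta$ the *advantage*. A list is *good* if $R(J)\le\beta^-$, and *bad* otherwise. Two good lists $J,J'$ are *rivals* if there is a $q$ such that
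$$B(q)-\ell_J(q)=B(q)-\ell_{J'}(q)=\beta^-$$
and the envelopes $\ell_J,\ell_{J'}$ differ somewhere on the support of $q$.

We begin with the limits of boosting. Let $\mathcal E_n(\mathcal F)$ be the infimum of the slacks attainable for $\mathcal F$ with $n$ examples, by learners that may know $\mathcal F$.

**Theorem 1.3.** *For every loss there is a $c>0$ such that the following holds for all $\beta\in[0,R(A))$.*

*(i) Some class has a $(\beta,1)$ weak learner and $\mathcal E_n\ge\beta^-$ for all $n$.*

*Now suppose that $\zeta=\beta-\beta^->0$, $m_0\ge k/\zeta^2$ and $n\ge m_0/\gamma$.*

*(ii) Some class has a $(\beta,m_0)$ weak learner and $\mathcal E_n\ge\beta^-+c\,\zeta^2m_0/(\gamma n)$.*

*(iii) If rivals exist, some class has a $(\beta,m_0)$ weak learner and $\mathcal E_n\ge\beta^-+c\,\zeta\sqrt{m_0/n}$. If two singletons are rivals and their union has regret $\beta^+$, then $m_0$ may be replaced by $m_0/\gamma$ in this bound.*

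Our main result is a booster that meets these limits. Put $T=1+\lfloor\ln(n|Y|)/(2\gamma^2)\rfloor$ and
$$D_n=\min\Big\{\frac{2km_0}{\gamma}\ln(1+2^kn)\ln(1+kn),\ \ Tm_0\ln(n|Y|)\Big\}.$$

**Theorem 1.4.** *There is an algorithm that receives $\ell$, $\beta$, $m_0$, black-box access to a $(\beta,m_0)$ weak learner for an unknown class $\mathcal F$, and $n$ examples from any $\mathcal D$, and returns $h$ with*
$$\mathbb E\,\ell_{\mathcal D}(h)-\inf_{f\in\mathcal F}\ell_{\mathcal D}(f)\le\beta^-+\begin{cases}\sqrt{D_n/(2n)}&\text{for every loss,}\\ KD_n/n&\text{if there are no rivals,}\end{cases}$$
*where $K$ depends only on $\ell$. If $\mathcal W$ outputs mixtures over a known class $\mathcal H\subseteq A^{\mathcal X}$ of Natarajan dimension $d_{\mathcal H}\ge1$, one may instead take $D_n=Td_{\mathcal H}\ln(nk^2)$.*

Thus a slack can be boosted to zero, for all classes, exactly when it is below the smallest positive critical value. For a fixed loss and a non-critical $\beta$, reaching slack $\beta^-+\varepsilon$ takes $\tilde\Theta(m_0/\varepsilon^2)$ examples if there are rivals and $\tilde\Theta(m_0/\varepsilon)$ otherwise. The fast rate needs no assumption on the noise. Appendix A verifies the following examples.

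| Loss | Critical values | Rate toward each value but the largest |
|---|---|---|
| Binary, error costs $u,v>0$ | $0,\ uv/(u+v)$ | $n^{-1/2}$ |
| Zero-one on $k$ labels | $1-1/s$ for $s=1,\dots,k$ | $n^{-1/2}$ for $s=1$, then $n^{-1}$ |
| Binary, abstention cost $\tau\in(0,1/2)$ | $0,\ \tau(1-\tau),\ \tau$ | $n^{-1/2},\ n^{-1}$ |
| Normalized Hamming on two bits | $0,\ 1/4,\ 1/2$ | $n^{-1/2},\ n^{-1/2}$ |

The method also converts guarantees between losses.

**Theorem 1.5.** *Fix a family of losses $\ell^\alpha$ on $A$, with regrets $R^\alpha$ and slacks $\beta^\alpha\ge0$. Fix a target loss $\ell'$ with regret $R'$, and let*
$$b=\max\{R'(J):R^\alpha(J)\le\beta^\alpha\text{ for all }\alpha\}.$$
*Given a $(\beta^\alpha,m_0)$ weak learner for $\mathcal F$ under each $\ell^\alpha$, a black-box algorithm attains slack $b+\tilde O(\sqrt{m_0/n})$ under $\ell'$. For some such class, no learner attains slack below $b$.*

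For multi-objective boosting, let $\alpha$ range over the weightings of the objectives and their slacks. One vector of slacks can then be boosted to another exactly when every list that meets the first under all weightings also meets the second.

Finally, say that $\mathcal F$ *shatters* a set of points with $J$ if it realizes every $J$-valued labeling of them.

**Corollary 1.6.** *(i) For $\beta\ge0$, a class has $\lim_n\mathcal E_n\le\beta$ if and only if, for every $J$ with $R(J)>\beta$, the sets it shatters with $J$ have bounded size.*

*(ii) Suppose $A=Y$ and $\ell(a,a)=0$ for all $a$. Learnability from data labeled by a member of the class implies agnostic learnability, for all classes, if and only if $R(J)=0$ whenever some prediction has zero loss on all outcomes in $J$.*

As in [11], these results concern sample size. The algorithms take exponential time.

### 1.1 Related Works

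The method comes from [11], which builds on the re-labeling reduction of Hopkins et al. [12]. A weak learner in the sense of [11] that has advantage $\theta$ and never fails has slack $(1-\theta)/2$. In that case Theorem 1.4 recovers their worst-case rate for binary base classes, in expectation. Follow-up work [10] improves the running time for binary classification. Raman and Tewari [14] give agnostic boosters for the multiclass zero-one loss, starting from learners with a multiplicative advantage.

The closest results are those of Bressan et al. [6], continued in [8]. Their realizable thresholds are the values $V(J)=\min_p\max_{y\in J}\ell(p,y)$. We borrow their step of passing from a vote to a list, and from the list to a minimax strategy. The same authors [7] characterize attainable realizable guarantees by shattering with lists, and Corollary 1.6(i) is the agnostic counterpart. The two families of thresholds differ: Section 3.1 gives a list with $V(J)=0$ and $R(J)=1/2$.

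Hopkins et al. [12] show that realizable and agnostic learnability coincide for finite losses that vanish only on the diagonal, and that this can fail otherwise. Corollary 1.6(ii) gives the exact condition.

Several tools are adapted from earlier work. Sampling a short vote is from Schapire et al. [15]. Blanc et al. [4] note that an overhead of $1/\gamma$ is statistically sufficient for realizable binary boosting. Our second filter extends the counting of shattered sets by Alon et al. [1] to lists, and encodes experts by their mistakes as in [3]. The last step is Vovk's aggregating algorithm [17]. Fast agnostic rates were previously obtained by letting the learner abstain [5, 13].

## 2 Additional Notations

We write $[n]=\{1,\dots,n\}$ and $\Gamma=\beta^+-\beta^-$. For each list, fix an optimal $p_J$ and $q_J$ in (1). Then
$$\ell(p_J,y)\le\ell(a,y)+R(J)\quad\text{for all }a\in J,\ y\in Y,\tag{2}$$
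$$\ell(p,q_J)\ge\ell_J(q_J)+R(J)\quad\text{for all }p\in\Delta(A).\tag{3}$$
Regret is monotone under inclusion. Singletons have regret at most $0$, with equality for any prediction that is best on some outcome. Hence $\beta^-\ge0$ and all singletons are good. Ties are broken by fixed rules throughout.

## 3 Our argument

The lower bound uses classes on $d$ separate cells. A weak learner gains its advantage from the few cells it has seen, whereas approaching $\beta^-$ requires learning nearly all of them. Rivals additionally force the learner to detect a small bias in each cell. Appendix D has the details.

The upper bound follows the three stages of [11]: enumerate re-labelings, filter them, and extract a predictor. The lemmas below are proved in Appendices B and C.

### 3.1 Reduction to re-labelings

In binary classification it suffices to run $\mathcal W$ on examples $(x,f(x))$. For other losses this can reveal nothing. Take $A=Y=[4]$ and the loss matrix with rows
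$$(0,0,0,1),\quad(0,0,1,0),\quad(1,1,0,1),\quad(1,1,1,0).$$
If $f$ takes values in $J=\{1,2\}$, always predicting $1$ is perfect on such examples. Yet $R(J)=1/2$, because outcomes $3$ and $4$ separate the two predictions.

We therefore use a re-labeling only as a benchmark, and let the outcomes range over all of $Y$. Fix points $x_1,\dots,x_n$. Call $a\in A^n$ *admissible* if every $Q\in\Delta([n]\times Y)$ satisfies
$$\mathbb E_{S\sim Q^{m_0}}\,\mathbb E_{(i,y)\sim Q}\big[\ell(\mathcal W(S)(x_i),y)-\ell(a_i,y)\big]\le\beta,\tag{4}$$
where a pair $(i,y)$ is passed to $\mathcal W$ as $(x_i,y)$. Admissibility is determined by the outputs of $\mathcal W$ on $(n|Y|)^{m_0}$ samples. By Definition 1.1, the vector $(f(x_i))_i$ is admissible for every $f\in\mathcal F$.

Let $\mathcal B$ be the set of these outputs, restricted to the $n$ points. If a base class is given, let $\mathcal B$ be the restriction of $\mathcal H$ instead.

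**Lemma 3.1.** *For every admissible $a$, some average $v$ of $T$ members of $\mathcal B$ satisfies $\ell(v_i,y)-\ell(a_i,y)<\beta^+$ for all $i$ and $y$.*

### 3.2 Filtering the re-labelings

There may be exponentially many admissible re-labelings. We replace them by a *cover*: a set $\mathcal L$ of sequences $(L_1,\dots,L_n)$ of good lists such that each admissible $a$ lies in some $L_1\times\dots\times L_n$.

The first filter uses margins. For $p\in\Delta(A)$, let
$$\Lambda(p)=\{a:\ell(p,y)-\ell(a,y)<\beta^+\text{ for all }y\}.$$
If this set is nonempty, then $p$ witnesses $R(\Lambda(p))<\beta^+$. No critical value lies strictly between $\beta^-$ and $\beta^+$, so the list is good. This is where the slack drops. Replacing empty sets by singletons, Lemma 3.1 shows that the sequences $(\Lambda(v_i))_i$ form a cover with
$$\ln|\mathcal L|\le T\ln|\mathcal B|.\tag{5}$$

The second filter has a better dependence on $\gamma$. A *cube* is a set $I\subseteq[n]$ together with a bad list $J_i$ for each $i\in I$. Its size is $|I|$. A set $\mathcal G\subseteq A^n$ *contains* the cube if its restriction to $I$ includes $\prod_{i\in I}J_i$.

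**Lemma 3.2.** *If the admissible set contains a cube whose lists all have regret at least $\beta+\gamma'$, where $\gamma'>0$, then the cube has size at most $2m_0/\gamma'$.*

**Lemma 3.3.** *Divide the lists into good and bad in any way that makes all singletons good. If a nonempty $\mathcal G\subseteq A^n$ contains no cube of size above $d$, then it has a cover with*
$$\ln|\mathcal L|\le kd\ln(1+2^kn)\ln(1+kn).$$

### 3.3 Extracting the final predictor

We treat each sequence in the cover as an expert that pays its envelope loss. For a distribution $w$ over lists and $\eta>0$, define
$$M_w(y)=-\frac1\eta\ln\mathbb E_{J\sim w}\,e^{-\eta\ell_J(y)},\qquad p(w)\in\operatorname*{argmin}_{p\in\Delta(A)}\max_y\big(\ell(p,y)-M_w(y)\big).$$

**Lemma 3.4.** *(i) If $w$ is supported on lists of regret at most $b$, then $\ell(p(w),y)\le M_w(y)+b+\eta/8$ for all $y$.*

*(ii) If there are no rivals, there is a $K\ge1$ depending only on $\ell$ such that, for $\eta=1/K$ and every $w$ supported on good lists, $\ell(p(w),y)\le M_w(y)+\beta^-$ for all $y$.*

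> **Algorithm 1.** *Input:* examples $(x_i,y_i)_{i\le n}$, a rate $\eta$, and a test point $x$.
>
> For $t=1,\dots,n$:
> 1. Replace $x_t$ by $x$ in the original unlabeled sequence.
> 2. Build a cover $\mathcal L$ of its admissible re-labelings, by a rule that depends only on that sequence.
> 3. Give $L\in\mathcal L$ weight proportional to $\exp\big(-\eta\sum_{i<t}\ell_{L_i}(y_i)\big)$, and let $w_t$ be the resulting law of $L_t$.
>
> *Return* $h(x)=\frac1n\sum_tp(w_t)$.

## 4 Conclusion and Future Work

For every finite loss, we have determined how far an agnostic weak learner can be boosted, and the optimal dependence on $m_0$ and $n$ up to logarithmic factors. The dependence on $\gamma$ is also optimal when there are no rivals, and for binary cost-sensitive losses. For other losses with rivals, our sample size bounds differ by a factor of $1/\gamma$, and we do not determine the exact dependence. High-probability versions and infinite prediction sets are also left open.

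## A Notes on critical values

**Level zero.** If $\beta^-=0$, rivals always exist. Two predictions with different loss vectors that both attain $B(q)$ at a fully supported $q$ give rival singletons. If there were no such pair, connectedness of the open simplex would make a single loss vector optimal throughout it, and by continuity on the whole simplex. This would give $R(A)=0$.

**Binary costs.** Here $R(A)=\max_t\min\{ut,v(1-t)\}=uv/(u+v)$.

**Zero-one loss.** We have $B(q)-\ell_J(q)=q(J)-\max_yq(y)$, whose maximum is $1-1/|J|$. For $|J|\ge2$ the only maximizer is uniform on $J$. It determines $J$, so positive levels have no rivals.

**Abstention.** Let $t=q(-)$, so that $B(q)=\min\{t,1-t,\tau\}$. Singletons have regret $0$, and lists containing both labels have regret $\tau$. For $\{+,\bot\}$, the function $B(q)-\tau t$ has maximum $\tau(1-\tau)$, attained only at $t=\tau$. For $\{-,\bot\}$ it is attained only at $t=1-\tau$. These lists are therefore not rivals.

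**Hamming loss.** Adjacent pairs have regret $1/4$, and lists containing an antipodal pair have regret $1/2$. The uniform $q$ makes $\{00,01\}$ and $\{10,11\}$ rivals at level $1/4$.

## B Proofs for the filters

**Proof of Lemma 3.1.** Consider the finite game in which one player chooses $u\in\mathcal B$, the other chooses $(i,y)$, and the first pays $\ell(u_i,y)-\ell(a_i,y)$. By (4), every mixed strategy $Q$ has a response of cost at most $\beta$. By the minimax theorem, some mixture over $\mathcal B$ costs at most $\beta$ against every $(i,y)$.

Average $T$ independent draws from this mixture. By Hoeffding's inequality, the cost against a fixed $(i,y)$ reaches $\beta+\gamma=\beta^+$ with probability at most $e^{-2T\gamma^2}<1/(n|Y|)$. A union bound finishes the proof. ∎

**Proof of Lemma 3.2.** Let the cube be $(J_i)_{i\in I}$. Draw $y_i\sim q_{J_i}$ independently for $i\in I$, and choose $a_i\in J_i$ with $\ell(a_i,y_i)=\ell_{J_i}(y_i)$. These values extend to an admissible $a$. Apply (4) with $Q$ uniform on $\{(i,y_i):i\in I\}$, and take the expectation over the $y_i$.

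Condition on the sampled indices and the test index $i$. If $i$ was not sampled, the prediction is independent of $y_i$, so (3) bounds the expected excess below by $\beta+\gamma'$. The index is sampled with probability at most $m_0/|I|$, and the excess is always at least $-1$. Since $\beta+\gamma'\le1$, we obtain $\beta\ge\beta+\gamma'-2m_0/|I|$. ∎

**Proof of Lemma 3.3.** For $\mathcal V\subseteq\mathcal G$, let $s_t(\mathcal V)$ count the cubes with $I\subseteq\{t,\dots,n\}$ that $\mathcal V$ contains. The empty cube counts when $\mathcal V\ne\emptyset$. Let $\mathcal V_a$ consist of the members of $\mathcal V$ whose $t$-th coordinate is $a$, and put
$$L=\{a\in A:s_{t+1}(\mathcal V_a)>(1-1/k)\,s_t(\mathcal V)\}.$$

We claim that $L$ is empty or good. Suppose it is bad, so that $|L|\ge2$. For $a\in L$, let $\mathcal C_a$ be the set of cubes counted by $s_{t+1}(\mathcal V_a)$. Let $U$ and $Z$ be the sizes of the union and the intersection of these sets. Every cube in the union is contained in $\mathcal V$. Every cube in the intersection gives another cube contained in $\mathcal V$, by adding coordinate $t$ with list $L$. Hence $s_t(\mathcal V)\ge U+Z$, and
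$$\sum_{a\in L}|\mathcal C_a|\le(|L|-1)U+Z\le(|L|-1)\,s_t(\mathcal V).$$
By the definition of $L$, the same sum exceeds $|L|(1-1/k)s_t(\mathcal V)\ge(|L|-1)s_t(\mathcal V)$. This contradiction proves the claim.

Now fix $g\in\mathcal G$ and start with $\mathcal V=\mathcal G$. At step $t$, output $L_t=L$, or a fixed singleton if $L$ is empty. If $g_t\notin L_t$, call the step a *miss*, record $(t,g_t)$, replace $\mathcal V$ by $\mathcal V_{g_t}$, and replace the output by $L_t=\{g_t\}$. Otherwise leave $\mathcal V$ unchanged. All output lists are good, and $g\in\prod_tL_t$.

The count $s_t(\mathcal V)$ never increases, and each miss multiplies it by at most $1-1/k$. It stays at least $1$ because $g\in\mathcal V$. Initially it is at most $(1+2^kn)^d$. So there are at most $H=kd\ln(1+2^kn)$ misses. The record determines the output sequence, and there are at most $(1+kn)^H$ records. ∎

## C Agnostic boosting proof

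**Proof of Lemma 3.4.** For $R(J)\le b$, let $g_J(q)=b-B(q)+\ell_J(q)$, which is nonnegative by (1). The minimax theorem gives
$$\min_p\max_y\big(\ell(p,y)-M_w(y)\big)=b+\max_q\Big(\mathbb E_{y\sim q}\big[\mathbb E_{J\sim w}\ell_J(y)-M_w(y)\big]-\mathbb E_{J\sim w}\,g_J(q)\Big).\tag{6}$$
Hoeffding's lemma bounds the square bracket by $\eta/8$, which proves (i).

For (ii), take $b=\beta^-$. We first find $K\ge1$ such that, for all good $J,J'$ and all $q$,
$$\mathbb E_{y\sim q}\big(\ell_J(y)-\ell_{J'}(y)\big)^2\le K\big(g_J(q)+g_{J'}(q)\big).\tag{7}$$
The simplex is covered by the polytopes $\{q:B(q)=\ell(a,q)\}$, and both sides of (7) are affine on each. It therefore suffices to check finitely many vertices. At a vertex where $g_J+g_{J'}=0$, the left side vanishes because $J$ and $J'$ are not rivals. A large enough $K$ handles the other vertices. There are finitely many levels $\beta^-$, so $K$ can be chosen to depend only on $\ell$.

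For $\eta\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ bounds the square bracket in (6) by
$$\eta\operatorname{Var}_{J\sim w}\ell_J(y)=\frac\eta2\,\mathbb E_{J,J'\sim w}\big(\ell_J(y)-\ell_{J'}(y)\big)^2 .$$
By (7), its mean under $q$ is at most $\eta K\,\mathbb E_{J\sim w}g_J(q)$. With $\eta=1/K$, the maximum in (6) is at most zero. ∎

**Proof of Theorem 1.4.** By (5) and Lemmas 3.2 and 3.3, every unlabeled sequence has a cover with $\ln|\mathcal L|\le D_n$. For a base class, we use Natarajan's bound $|\mathcal B|\le(nk^2)^{d_{\mathcal H}}$ [16, Lemma 29.4].

Fix $f\in\mathcal F$. Run steps 2 and 3 of Algorithm 1 on the original sample, without replacing any point, and call the resulting laws $w_t^\circ$. Some $L\in\mathcal L$ has $f(x_t)\in L_t$ for all $t$. The mix losses telescope, so
$$\sum_tM_{w_t^\circ}(y_t)=-\frac1\eta\ln\Big(\frac1{|\mathcal L|}\sum_{L\in\mathcal L}e^{-\eta\sum_t\ell_{L_t}(y_t)}\Big)\le\sum_t\ell(f(x_t),y_t)+\frac{D_n}\eta .$$

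Replacing $(x_t,y_t)$ by an independent test example leaves the law of the sample unchanged. Consequently
$$\mathbb E\,\ell_{\mathcal D}(h)=\mathbb E\,\frac1n\sum_t\ell(p(w_t^\circ),y_t).$$
Lemma 3.4(i) now gives
$$\mathbb E\,\ell_{\mathcal D}(h)\le\ell_{\mathcal D}(f)+\beta^-+\frac{D_n}{\eta n}+\frac\eta8,$$
and $\eta=\sqrt{8D_n/n}$ yields the first bound. Without rivals, Lemma 3.4(ii) removes the last term for $\eta=1/K$, which yields the second. The algorithm uses whichever rate gives the smaller bound. ∎

## D Lower Bound

Let $\mathcal X=\{0,\dots,d\}\times\mathbb N$, and call $\{j\}\times\mathbb N$ *cell $j$*. A *scenario* for $\mathcal F$ assigns an outcome law $q_j$ and a list $J_j$ to each cell, such that $\mathcal F$ contains every function whose values on each cell $j$ lie in $J_j$.

Fix a law $\mu$ over cells and a finitely supported prior over scenarios. In the *cell experiment*, a scenario is drawn and the learner sees $n$ independent pairs $(j,y)$ with $j\sim\mu$ and $y\sim q_j$. Given the cell of a fresh pair, it predicts $p$ and pays $\ell(p,y)-\ell_{J_j}(y)$.

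**Lemma D.1.** *If every learner pays at least $z$ in expectation in the cell experiment, then $\mathcal E_n(\mathcal F)\ge z$.*

*Proof.* Fix $N$. After drawing the scenario, draw an independent outcome $y_{j,\nu}\sim q_j$ for every cell $j$ and every $\nu\in[N]$. Let $\mathcal D$ choose $j\sim\mu$ and a uniform $\nu$, and output $((j,\nu),y_{j,\nu})$. Some $f\in\mathcal F$ has loss $\ell_{J_j}(y_{j,\nu})$ at all these points.

Except with probability at most $(n+1)^2/N$, the training and test points have distinct indices $\nu$. On that event, their cells and outcomes are distributed as in the cell experiment, independently of the indices. So the average excess of any learner is at least $z-2(n+1)^2/N$. Let $N\to\infty$. ∎

With a single cell and outcome law $q_J$, Lemma D.1 and (3) give
$$\mathcal E_n(J^{\mathcal X})\ge R(J)\quad\text{for all }n.\tag{8}$$
By (2), the constant prediction $p_J$ attains this slack. Fix a list $J^-$ with $R(J^-)=\beta^-$. Taking $J=J^-$ proves Theorem 1.3(i).

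For the other parts, also fix a bad list $J^+$ with $R(J^+)=\beta^+$ whose proper sublists are all good. One exists by monotonicity.

### D.1 Two classes with weak learners

Let $\mathcal F_1$ consist of the functions whose values on each cell lie in some good list.

**Lemma D.2.** *If $1\le d\le\zeta^2m_0/k$, then $\mathcal F_1$ has a $(\beta,m_0)$ weak learner.*

*Proof.* Consider the hypotheses that predict, on each cell, $p_J$ for some good $J$. There are at most $2^{k(d+1)}$ of them. By (2), each $f\in\mathcal F_1$ is matched by one of them up to $\beta^-$. Empirical risk minimization over $G$ hypotheses has expected excess at most $\sqrt{\ln G/(2m_0)}$, by the maximal inequality for sub-Gaussian variables [9, Appendix A]. Here this is at most $\sqrt{kd/m_0}\le\zeta$. ∎

Let $\mathcal F_2$ consist of the functions that take values in $J^-$ on cell $0$ and equal some constant from $J^+$ on each other cell. To weakly learn it, we show that a single outcome always helps.

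**Lemma D.3.** *There are $\rho\in(0,\Gamma]$ and $\pi:Y\to\Delta(A)$ such that, for all $q\in\Delta(Y)$ and $a\in J^+$,*
$$\mathbb E_{y'\sim q}\,\ell(\pi(y'),q)-\ell(a,q)\le\beta^+-\rho .$$

*Proof.* Let $J(y)$ be the set of minimizers of $\ell(\cdot,y)$ in $J^+$. Let $\xi$ be the least positive value of $\ell(a',y)-\ell_{J^+}(y)$ over $a'\in J^+$ and $y\in Y$. Such a value exists because $R(J^+)>0$. Put $u=\Pr_q[a\notin J(y)]$ and $v=\Pr_q[J(y)\ne J^+]$. We bound the excess over $a$ of three rules.

- Predicting $p_{J^+}$ has excess at most $\beta^+-\xi u$, by (1).
- Predicting $p_{J(y')}$ has excess at most $(1-v)\beta^++(v-u)\beta^-+u\le\beta^+-\Gamma v+2u$. This uses (2) and the fact that proper sublists of $J^+$ are good.
- Predicting a fixed member of $J^+$ has excess at most $v$, since all members tie when $J(y)=J^+$.

Mix these rules with weights proportional to $2/\xi$, $1$ and $\Gamma$. The terms in $u$ and $v$ cancel, which leaves $\rho=\Gamma\beta^+/(2/\xi+1+\Gamma)$. ∎

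**Lemma D.4.** *If $m_0\le d\le\rho m_0/(8\gamma)$, then $\mathcal F_2$ has a $(\beta,m_0)$ weak learner.*

*Proof.* Predict $p_{J^-}$ on cell $0$. On any other cell, apply $\pi$ to the first outcome seen there, or predict $p_{J^+}$ if there is none. The expected excess is at most $\beta^+-\rho$ on cell $0$ and on seen cells, and at most $\beta^+$ on the rest.

Cell $0$ and the cells of mass at least $1/(2d)$ together have mass at least $1/2$. Each of the latter is seen with probability at least $1-e^{-m_0/(2d)}\ge m_0/(4d)$. The slack is therefore at most $\beta^+-\rho m_0/(8d)\le\beta$. ∎

### D.2 Hard distributions

**Lemma D.5.** *If $1\le d\le n$, both classes satisfy $\mathcal E_n\ge\beta^-+\Gamma^2d/(8n)$.*

*Proof.* Let $\lambda=\Gamma d/(4n)$. Give cell $0$ mass $1-\lambda$, outcome law $q_{J^-}$ and list $J^-$. Give every other cell mass $\lambda/d$ and a constant outcome, drawn independently from $q_{J^+}$. Its list is a single best member of $J^+$ for that outcome.

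By (3), the learner pays at least $\beta^-$ on cell $0$ and at least $\beta^+$ on any other unseen cell. Such a cell is seen with probability at most $n\lambda/d=\Gamma/4$, so its expected cost is at least $\beta^+-\Gamma/2$. The total is at least $\beta^-+\lambda\Gamma/2$, and Lemma D.1 applies. ∎

**Lemma D.6.** *Let $J,J'$ be rivals with witness $q$. Put $u=\ell_J-\ell_{J'}$ and $\sigma^2=\mathbb E_qu^2>0$. If $1\le d\le n$, then*
$$\mathcal E_n(\mathcal F_1)\ge\beta^-+\frac{\sigma^3}{32}\sqrt{d/n}.$$
*The same holds for $\mathcal F_2$ if $J,J'$ are singletons contained in $J^+$.*

*Proof.* Since $\mathbb E_qu=0$ and $|u|\le1$, the functions $q_\pm=q\,(1\pm\delta u)$ are distributions for $\delta=(\sigma/8)\sqrt{d/n}$. Let $\mu$ be uniform on cells $1,\dots,d$, and give each an independent uniform sign. A positive cell has law $q_+$ and list $J'$, and a negative cell has law $q_-$ and list $J$. The expected envelope loss is
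$$\tfrac12\big(\ell_{J'}(q_+)+\ell_J(q_-)\big)=B(q)-\beta^--\delta\sigma^2/2 .$$

Fix the test cell, with sign $s$, and condition on the other signs. Let $P_\pm$ be the laws of the training sample given $s=\pm1$. Bounding relative entropy by the chi-squared divergence gives
$$\mathrm{KL}(P_+\|P_-)=\frac nd\,\mathrm{KL}(q_+\|q_-)\le\frac{8n\delta^2\sigma^2}d=\frac{\sigma^4}8 .$$
By Pinsker's inequality, their total variation distance is at most $\sigma^2/4$.

For the learner's prediction $p$, let $\psi=\mathbb E_{y\sim q}[u(y)\ell(p,y)]\in[-1,1]$. Then $|\mathbb E[s\psi]|\le\sigma^2/4$, so
$$\mathbb E\,\ell(p,q_s)=\mathbb E\,\ell(p,q)+\delta\,\mathbb E[s\psi]\ge B(q)-\delta\sigma^2/4 .$$
The learner thus pays at least $\beta^-+\delta\sigma^2/4$, and Lemma D.1 applies. ∎

**Proof of Theorem 1.3(ii) and (iii).** If $\gamma\le\rho/8$, use $\mathcal F_2$ with $d=\lfloor\rho m_0/(8\gamma)\rfloor$. Otherwise use $\mathcal F_1$ with $d=\lfloor\zeta^2m_0/k\rfloor$. In both cases a $(\beta,m_0)$ weak learner exists, and
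$$\frac{\rho\,\zeta^2m_0}{16k\gamma}\le d\le n .$$
Lemma D.5 gives (ii). When $J^+$ is chosen as the union of two rival singletons, Lemma D.6 gives the second claim of (iii). For the first claim of (iii), apply Lemma D.6 to $\mathcal F_1$ with $d=\lfloor\zeta^2m_0/k\rfloor$. The quantities $\rho$, $\sigma$ and $\Gamma$ depend only on the loss and on one of its finitely many levels, so a single $c$ works for all $\beta$. ∎

## E Several losses and learnability

**Proof of Theorem 1.5.** Call $J$ good if $R^\alpha(J)\le\beta^\alpha$ for all $\alpha$. For each bad $J$, fix a violated index $\alpha(J)$, and let $\gamma'>0$ be the smallest of these finitely many violations. If no list is bad, predicting the minimax strategy of $A$ for $\ell'$ already gives slack $b$.

Keep the re-labelings that are admissible for all the chosen indices. They include every restriction of $\mathcal F$. By Lemma 3.2, a cube in this set uses each bad list at most $2m_0/\gamma'$ times, so its size is at most $2^{k+1}m_0/\gamma'$. Lemma 3.3 gives a cover by good lists with $\ln|\mathcal L|=\tilde O(m_0)$. These lists have $R'(J)\le b$, so the proof of Theorem 1.4 applies to $\ell'$ with Lemma 3.4(i).

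For optimality, take a good $J$ with $R'(J)=b$. By (2), the class $J^{\mathcal X}$ has all the required weak learners. By (8), its slack under $\ell'$ is at least $b$. ∎

**Proof of Corollary 1.6.** (i) Suppose $\lim_n\mathcal E_n\le\beta<R(J)$. Some learner then has slack strictly below $R(J)$, and Lemma 3.2 bounds the sets shattered with $J$.

Conversely, call $J$ bad if $R(J)>\beta$, and suppose the sets shattered with a bad $J$ have size at most $d_J$. Bad lists have at least two elements, so a cube in a restriction of $\mathcal F$ uses distinct points. Its size is therefore at most $\sum_Jd_J$. Apply Lemma 3.3 to the restrictions of $\mathcal F$ and aggregate as in Appendix C. This gives slack $\beta+o(1)$.

(ii) Note that $0\le V(J)\le R(J)$, and that $V(J)=0$ exactly when some prediction has zero loss on all of $J$. If $V(J)=0<R(J)$, then $J^{\mathcal X}$ is learnable without data in the realizable setting, and (8) rules out agnostic learning.

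Now suppose no such $J$ exists, and let $\mathcal F$ be realizably learnable. Take $J$ with $R(J)>0$, so that $V(J)>0$. Let a learner attain expected loss at most $V(J)/2$ from $m$ realizable examples, and let $I$ be shattered with $J$. Label the points of $I$ independently from the maximizing distribution in the game defining $V(J)$, and sample points uniformly. The data are realizable, and the learner's expected loss on an unseen point is at least $V(J)$. Hence $V(J)/2\ge V(J)(1-m/|I|)$, so $|I|\le2m$. Part (i) with $\beta=0$ completes the proof. ∎
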